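\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Uad}{\mathcal{U}^q}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Maximum Principle, with a Measure-Valued Adjoint, for State-Constrained Volterra Integral Equations having Singular and Nonsingular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a corrected form of Moon's maximum principle (arXiv:2203.05165) for Volterra integral equations with a weakly singular and a nonsingular kernel, under a convex endpoint constraint and inequality state constraints. The control set is a separable metric space. The generators are Lipschitz in the state with a suitably integrable coefficient, and the state derivatives of the generators and constraints are jointly continuous in time and state. The proof consists of one first-order expansion along periodic spike variations, Brouwer's fixed point theorem, and convex separation. It needs neither Ekeland's principle nor a singular Gronwall inequality. The adjoint variable is obtained as a measure. The original statement also asserts that it is a nonzero $L^q$ function with $q>1/\alpha$, where $\alpha$ is the order of the singular kernel. Examples show that this assertion is false in general, and that the theorem fails without the joint continuity. For bounded state derivatives, we determine exactly when the extra assertion holds.
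\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}\label{S1}

This paper concerns the problem of minimizing
\begin{align}\label{cost}
\textbf{(P)}\quad J(x_0,u)=\int_0^T l(s,x(s),u(s))\,\dd s+h(x_0,x(T))
\end{align}
over initial states $x_0$ and controls $u$. For a fixed $\alpha\in(0,1)$, the state solves
\begin{align}\label{state}
x(t)=x_0+\int_0^t\frac{f(t,s,x(s),u(s))}{(t-s)^{1-\alpha}}\,\dd s+\int_0^t g(t,s,x(s),u(s))\,\dd s,\quad t\in[0,T],
\end{align}
and must satisfy
\begin{align}\label{constr}
\begin{cases}
(x_0,x(T))\in F, & \text{(terminal state constraint)},\\
G^i(t,x(t))\le 0,\quad t\in[0,T],\ i=1,\dots,m, & \text{(inequality state constraint)}.
\end{cases}
\end{align}
Ordinary and Caputo fractional differential equations are special cases of \eqref{state}.

For nonsingular kernels, a maximum principle with state constraints was proved by Bonnans and de la Vega \cite{BV}. Lin and Yong \cite{LY} treated singular kernels without state constraints, and Bergounioux and Bourdin \cite{BB} treated Caputo equations with endpoint constraints. The maximum principle for \textbf{(P)} is due to Moon \cite[Theorem 3.1]{Moon}, whose proof is the only earlier one known to us.

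That proof follows the penalization method of \cite{LiYong,Bourdin}. It renorms the space of continuous functions to make a distance function differentiable, applies Ekeland's principle, and linearizes at the resulting approximate minimizers. It then passes to the limit in the variational equations and in the multipliers, and checks that the limit is nonzero. The estimates rest on a singular Gronwall inequality, an $L^p$ theory for \eqref{state}, and two quoted Lyapunov-type lemmas.

Short proofs are known for ordinary differential equations with endpoint constraints \cite{DO,Kor}. They use needle variations, which do not carry over directly to \textbf{(P)}. Already for $f=u$, a needle of width $\epsilon$ displaces the state by order $\epsilon^\alpha$, so there is no first-order expansion in the uniform norm, which is the norm the inequality constraints require.

Our aim is a short and self-contained proof. It has three steps.
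\begin{enumerate}[(1)]
\item Explicit periodic spikes realize every convex combination of linearized trajectories, up to a uniform error $o(\epsilon)$ (Lemma \ref{Lspike}). We insert the expected expansion into \eqref{state} and estimate the residual. The singularity enters only through the uniform integrability of one majorant.
\item By Brouwer's theorem, the linearized problem cannot both improve all the inequalities strictly and steer the endpoints in every direction (Lemma \ref{Lbrouwer}). Separation then gives nonzero multipliers at once.
\item The adjoint equation is the transpose of the linearized state equation, and the remaining conditions follow from Fubini's theorem.
\end{enumerate}
We linearize only at the optimal pair, and we take no limit of multipliers. None of the tools of \cite{Moon} listed above is used.

The general scheme of chattering, a fixed point and separation is classical. It goes back to Gamkrelidze \cite{Gam}, Halkin and Neustadt \cite{HN,Neu} and Warga \cite{Warga}; see \cite{AM1,AM2} for recent versions. Spikes spread over the whole interval are also used in \cite{LiYong,Bourdin,LY,Moon}, and the use of $L^1$-continuity in the outer time variable appears in \cite[Appendix A]{Bourdin}. The weighted norm in our appendix is Bielecki's \cite{Bie}. What we contribute is the reduction of the singular problem to this scheme by a single residual estimate, together with the following two corrections.

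The statement printed in \cite{Moon} is false if taken literally. First, it asserts that the adjoint variable is a nonzero function in $L^q$, $q>1/\alpha$. In fact the adjoint may have an atom, may be a function outside $L^q$, or may vanish (Examples \ref{E1} and \ref{E2}). We therefore solve the same adjoint equation in the space of measures. Second, the hypothesis ``of class $C^1$ in $x$'' must be understood to include continuity of $f_x$, $g_x$ and $G^i_x$ jointly in $(t,x)$. Otherwise multipliers need not exist (Example \ref{E3}). With this reading, we prove every other conclusion of \cite[Theorem 3.1]{Moon} under hypotheses weaker than those made there.

Section \ref{S2} fixes the notation and hypotheses, and Section \ref{S3} states the theorem. Section \ref{S4} contains the examples, which are not needed for the proof in Section \ref{S5}. The appendix establishes the well-posedness of \eqref{state}.

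\section{Notation and Problem Formulation}\label{S2}

\subsection{Notation}\label{S21}

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm, and Lebesgue measure. Derivatives of scalar functions are row vectors. Put $\Delta=\{(t,s):0\le s\le t\le T\}$ and $\mathcal C=C([0,T];\R^n)$, with maximum norm $\|\cdot\|$. By the Riesz representation theorem, $\mathcal C^*$ is the space of finite $\R^n$-valued Borel measures on $[0,T]$. The unit mass at $t$ is $\delta_t$. The space NBV consists of the real functions $\theta$ of bounded variation on $[0,T]$ that vanish at $0$ and are left continuous on $(0,T)$. These correspond bijectively to the finite signed measures $\dd\theta$ on $[0,T]$.

Besides the contraction principle and basic integration theory, we use three textbook results \cite{DS}.
\begin{itemize}
\item \emph{Vitali.} A uniformly integrable sequence on $[0,T]$ that converges a.e.\ converges in $L^1$.
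\item \emph{Brouwer.} A continuous map of a finite-dimensional simplex into itself has a fixed point.
\item \emph{Separation.} If a convex set $B\subset\R^d$ does not have $0$ as an interior point, some $\nu\ne0$ satisfies $\langle\nu,v\rangle\ge0$ for all $v\in B$. If a nonempty convex subset of a normed space misses a nonempty open convex cone, some nonzero continuous linear functional is nonnegative on the set and nonpositive on the cone.
\end{itemize}

\subsection{Problem Formulation}\label{S22}

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item $(U,\rho)$ is a separable metric space.
\item $f,g:\Delta\times\R^n\times U\to\R^n$ are measurable in $s$ and continuous in $(t,x,u)$.
\item The derivatives $f_x,g_x$ exist and are jointly continuous in $(t,x)$ for each $(s,u)$.
\item There are $q_0\in(1/\alpha,\infty)$ and $K\in L^{q_0}(0,T)$ such that, for all arguments,
\[
|f(t,s,0,u)|+|g(t,s,0,u)|\le K(s),\qquad |f_x(t,s,x,u)|+|g_x(t,s,x,u)|\le K(s).
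\]
\end{enumerate}
\end{assumption}

Fix $u_0\in U$ and $q>1/\alpha$; this exponent is called $p$ in \cite{Moon}. The set $\Uad$ of admissible controls consists of the measurable $u:[0,T]\to U$ with $\rho(u(\cdot),u_0)\in L^q$. It contains the constants and is closed under patching finitely many controls on measurable sets.

We merge the two kernels and introduce a majorant. For $s<t$ let
\[
\Phi(t,s,x,u)=\frac{f(t,s,x,u)}{(t-s)^{1-\alpha}}+g(t,s,x,u),\qquad k(t,s)=\bigl(1+(t-s)^{\alpha-1}\bigr)K(s),
\]
and let both be zero for $s\ge t$. Then
\begin{align}\label{major}
|\Phi(t,s,x,u)|\le k(t,s)(1+|x|),\qquad |\Phi_x(t,s,x,u)|\le k(t,s).
\end{align}
Continuity in $t>s$ and measurability in $s$ make the integrands below jointly measurable. Equation \eqref{state} reads $x=x_0+V_ux$, where
\[
(V_ux)(t)=\int_0^T\Phi(t,s,x(s),u(s))\,\dd s .
\]
Finally, put
\[
\eta(\delta)=\sup\Bigl\{\int_Ek(t,s)\,\dd s:\ t\in[0,T],\ E\subset[0,T],\ |E|\le\delta\Bigr\}.
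\]
The following lemma is proved in the appendix.

\begin{lemma}\label{Lwp}
Let Assumption \ref{A1} hold, and let $x_0\in\R^n$, $u\in\Uad$ and $x\in\mathcal C$.
\begin{enumerate}[(i)]
\item $\eta(T)<\infty$, and $\eta(\delta)\to0$ as $\delta\downarrow0$. That is, the functions $k(t,\cdot)$ are uniformly integrable.
\item The maps $t\mapsto\Phi(t,\cdot,x(\cdot),u(\cdot))$ and $t\mapsto\Phi_x(t,\cdot,x(\cdot),u(\cdot))$ are continuous from $[0,T]$ into $L^1$.
\item Equation \eqref{state} has a unique solution $x(\cdot;x_0,u)\in\mathcal C$. With $C$ independent of $x_0$, $u$ and $x$,
\begin{align}\label{resid}
\|x(\cdot;x_0,u)-x\|\le C\,\|x_0+V_ux-x\|.
\end{align}
\item The formula $(Az)(t)=\int_0^T\Phi_x(t,s,x(s),u(s))z(s)\,\dd s$ defines a bounded operator on $\mathcal C$, and $I-A$ has a bounded inverse.
\end{enumerate}
\end{lemma}

\begin{assumption}\label{A2}
\begin{enumerate}[(i)]
\item $l:[0,T]\times\R^n\times U\to\R$ is measurable in $s$, continuous in $(x,u)$ and continuously differentiable in $x$. Moreover, $|l(s,0,u)|\le K(s)$ and $|l_x(s,x,u)|\le K(s)$.
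\item $h:\R^n\times\R^n\to\R$ is continuously differentiable.
\item $F\subset\R^{2n}$ is convex.
\item $G=(G^1,\dots,G^m)$ and $G_x$ are jointly continuous on $[0,T]\times\R^n$.
\end{enumerate}
\end{assumption}

Problem \textbf{(P)} is to minimize \eqref{cost} over the pairs $(x_0,u)\in\R^n\times\Uad$ whose states satisfy \eqref{constr}. The initial state is a decision variable, as it is in the proof in \cite{Moon}. A prescribed initial state is expressed through $F$.

Apart from the joint continuity of $f_x$, $g_x$ and $G_x$, and the measurability in $s$ that is tacit there, Assumptions 1 and 2 of \cite{Moon} imply ours. Indeed, take for $K$ the sum of the functions $K_0(\cdot)$, $K(\cdot)$ of that paper and its constant for $l$, and note that $q/(\alpha q-1)>1/\alpha$. Regularity of this joint kind is used in \cite{Moon} without being stated, for instance when $x\mapsto G(\cdot,x(\cdot))$ is differentiated as a map between spaces of continuous functions.

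\section{Statement of the Maximum Principle}\label{S3}

Given an optimal pair $(\bar x_0,\bar u)$ with state $\bar x$, put $\bar y=(\bar x_0,\bar x(T))$. A bar on a function means evaluation along this pair. Thus $\bar\Phi_x(t,s)=\Phi_x(t,s,\bar x(s),\bar u(s))$, $\bar l_x(s)=l_x(s,\bar x(s),\bar u(s))$, $\bar G(t)=G(t,\bar x(t))$ and $\bar h_x=h_x(\bar y)$, and similarly for $\bar G_x$ and $\bar h_{x_0}$.

\begin{theorem}\label{T}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $(\bar x_0,\bar u)$ be optimal for \textbf{(P)}. Then there are $\lambda\in\R$, $\xi=(\xi_1,\xi_2)\in\R^n\times\R^n$ and $\theta_1,\dots,\theta_m\in\mathrm{NBV}$ with the following properties, in which $\zeta:=\lambda\bar h_x^\top+\xi_2$.
\begin{itemize}
\item Nontriviality condition: $(\lambda,\xi,\theta_1,\dots,\theta_m)\ne0$.
\item Nonnegativity condition: $\lambda\ge0$ and $\dd\theta_i\ge0$. Hence $\theta_i$ is nondecreasing, with total variation $\theta_i(T)$.
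\item Adjoint equation: exactly one measure $p\in\mathcal C^*$ satisfies
\begin{align}\label{adj}
p(\dd t)=\Bigl[\int_{(t,T]}\bar\Phi_x(r,t)^\top p(\dd r)\Bigr]\dd t+\varphi(\dd t),
\end{align}
where the free term is
\[
\varphi(\dd t)=-\bigl[\bar\Phi_x(T,t)^\top\zeta+\lambda\bar l_x(t)^\top\bigr]\dd t-\sum_{i=1}^m\bar G^i_x(t)^\top\dd\theta_i(t).
\]
We have $p\neq0$ if and only if $\varphi\ne0$. If $f_x$ and $g_x$ are bounded and $1\le\sigma<\infty$, then $p$ has a density in $L^\sigma$ if and only if $\varphi$ does.
\item Transversality condition: $\xi$ is normal to $F$ at $\bar y$, that is, $\langle\xi,\bar y-y\rangle\ge0$ for all $y\in F$, and
\begin{align}\label{trans}
p([0,T])=\xi_1+\xi_2+\lambda\bar h_{x_0}^\top+\lambda\bar h_x^\top .
\end{align}
\item Complementary slackness condition: $\int_{[0,T]}\bar G^i\,\dd\theta_i=0$ for each $i$. Equivalently, $\dd\theta_i$ is supported in $\{t:\bar G^i(t)=0\}$.
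\item Hamiltonian-like maximum condition: $H(t,\bar u(t))=\max_{v\in U}H(t,v)$ for a.e.\ $t\in[0,T]$, where
\[
H(t,v)=\int_{(t,T]}\Phi(r,t,\bar x(t),v)^\top p(\dd r)-\zeta^\top\Phi(T,t,\bar x(t),v)-\lambda l(t,\bar x(t),v).
\]
\end{itemize}
\end{theorem}

\begin{remark}
After the definition of $\Phi$ is inserted, these are term by term the conditions of \cite[Theorem 3.1]{Moon}, with $\dd\theta_i/\dd t$ read as a distributional derivative. If every $\dd\theta_i$ is absolutely continuous, then \eqref{adj} shows that $p(\dd t)=p(t)\,\dd t$ with $p(\cdot)\in L^1$, and the formulas of \cite{Moon} hold literally.
\end{remark}

\begin{remark}
The derivatives $f_x$ and $g_x$ are bounded in \cite{Moon}. In that setting, the clause ``$p$ is a nonzero element of $L^q$'' holds for a given tuple of multipliers exactly when $\varphi$ is a nonzero element of $L^q$. This clause is the only part of the printed conclusion that Theorem \ref{T} does not assert unconditionally.
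\end{remark}

\section{Examples}\label{S4}

In all three examples $U$ is a single point, $l=0$ and $m=1$. The first two satisfy our hypotheses as well as those of \cite{Moon}.

\begin{example}[The adjoint can have an atom]\label{E1}
Let $n=1$, $T=2$, $f=g=0$, $F=\R^2$, $h=-\arctan x_0$ and $G=\arctan x-(t-1)^2$. The feasible states are the nonpositive constants, so $\bar x=0$ is optimal. Any multipliers satisfy $\xi=0$, $\dd\theta=c\,\delta_1$ and $p=-c\,\delta_1$. By \eqref{trans}, $c=\lambda$, and so $c>0$ by nontriviality. Thus neither $p$ nor $\dd\theta$ has a density, contrary to \cite[Theorem 3.1 and Remark 3.1]{Moon}. Reading $\dd\theta/\dd t$ as an a.e.\ derivative does not rescue the printed statement, since it gives $p=0$.
\end{example}

\begin{example}[The adjoint can lie outside $L^q$, or vanish]\label{E2}
Let $n=1$, $T=1$, $\alpha=1/2$, $f=\sin x$, $g=0$, $G=-1$, $F=\{0\}\times\R$ and $h(x_0,x)=\sin x$. The only feasible state is $\bar x=0$, and necessarily $\theta=0$ and $\xi_2=0$. If $\lambda=0$, then $p=0$, and \eqref{trans} gives $\xi_1=0$, which is excluded. So we may take $\lambda=1$, and the density of $p$ solves
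\[
p(t)=\int_t^1\frac{p(r)}{\sqrt{r-t}}\,\dd r-\frac1{\sqrt{1-t}} .
\]
If $p\in L^q$ with $q>2=1/\alpha$, the integral is bounded by H\"older's inequality. This would give $(1-t)^{-1/2}\in L^q$, which is false.

If we take $f=0$ instead, then $\varphi=0$. Hence $p=0$ for every choice of multipliers.
\end{example}

\begin{example}[Joint continuity is needed]\label{E3}
Let $T=1$. Choose a smooth $\psi$ with compact support in $(-2,0)$ and $\psi(-1)=4$, and put
\[
\chi(t,b)=b+(1-t)\,\psi\Bigl(\frac b{1-t}\Bigr)\quad(t<1),\qquad \chi(1,b)=b .
\]
Then $\chi$ is Lipschitz. Its derivative $\chi_b$ is bounded and continuous in each variable separately. Also $\chi(t,0)=0$, $\chi_b(t,0)=1$, and $\chi(1+b,b)=3|b|$ for $b\in[-\frac12,0)$.

(a) Let $n=1$, $f=g=0$, $h=x_0$, $F=[-\frac12,\frac12]\times\R$ and $G=\chi(t,x)-(1-t)^2$. An initial state $b<0$ violates the constraint at $t=1+b$, so $\bar x=0$ is optimal. Any multipliers satisfy $\xi=0$, $\dd\theta=c\,\delta_1$ with $c\ge0$, and $p=-c\,\delta_1$. Now \eqref{trans} reads $-c=\lambda$, so all the multipliers vanish.

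(b) Let $n=2$, with state $(x,z)$. Take $f=0$, $g=(0,\chi(t,x))$, $G=z-(1-t)^2$ and $F=[-\frac12,\frac12]\times\{0\}\times\R^2$, and let $h$ be the initial value $b$ of $x$. Then $z(t)=t\chi(t,b)$. For $b<0$ the value of $G$ at $t=1+b$ is $|b|(3-4|b|)>0$, so the zero state is optimal. Here $\xi_2=0$, $\xi_1=(0,\kappa)$, $\dd\theta=c\,\delta_1$ and $p=(-c\,\dd t,-c\,\delta_1)$. Now \eqref{trans} reads $(-c,-c)=(\lambda,\kappa)$, and again all the multipliers vanish. Interchanging $f$ and $g$ gives the same result, with $z(t)=\alpha^{-1}t^\alpha\chi(t,b)$ and $-c/\alpha=\lambda$.

In each case, the states with endpoints in $F$ stay in a fixed ball. A smooth cutoff outside that ball makes all the data and their state derivatives bounded without changing the problem. The hypotheses of \cite{Moon} then hold, if they are read as asking only for separate continuity of the derivatives.
\end{example}

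\section{Proof of the Maximum Principle}\label{S5}

\subsection{Spike Variations and the Variational Equation}\label{S51}

Let $A$ be the operator of Lemma \ref{Lwp}(iv) for $(\bar x,\bar u)$. For $a\in\R^n$ and $u\in\Uad$, put $b_u=V_u\bar x-V_{\bar u}\bar x$, and let $Z=Z(\cdot;a,u)\in\mathcal C$ be the unique solution of the variational equation
\begin{align}\label{var}
Z=a+AZ+b_u .
\end{align}
The corresponding variation of the cost is
\[
\widehat Z(a,u)=\bar h_{x_0}a+\bar h_xZ(T)+\int_0^T\bigl[\bar l_x(s)Z(s)+l(s,\bar x(s),u(s))-l(s,\bar x(s),\bar u(s))\bigr]\dd s .
\]

\begin{lemma}\label{Lspike}
Fix pairs $(a_j,u_j)\in\R^n\times\Uad$, $j=1,\dots,N$, with variations $Z_j$ and $\widehat Z_j$. Let $\Sigma=\{\beta\in[0,1]^N:\sum_j\beta_j=1\}$. For $\epsilon\in(0,1)$ and $\beta\in\Sigma$, put $x_0^{\epsilon,\beta}=\bar x_0+\epsilon\sum_j\beta_ja_j$. There are controls $u^{\epsilon,\beta}\in\Uad$ whose states $x^{\epsilon,\beta}=x(\cdot;x_0^{\epsilon,\beta},u^{\epsilon,\beta})$ have the following properties.
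\begin{enumerate}[(i)]
\item For each $\epsilon$, the map $\beta\mapsto x^{\epsilon,\beta}\in\mathcal C$ is continuous.
\item As $\epsilon\downarrow0$, uniformly in $\beta$,
\[
\Bigl\|x^{\epsilon,\beta}-\bar x-\epsilon\sum_j\beta_jZ_j\Bigr\|=o(\epsilon),\qquad
J(x_0^{\epsilon,\beta},u^{\epsilon,\beta})=J(\bar x_0,\bar u)+\epsilon\sum_j\beta_j\widehat Z_j+o(\epsilon).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Adjoin the coordinate $x^{n+1}(t)=\int_0^tl\,\dd s$ to the state. The enlarged system still satisfies Assumption \ref{A1}, and $J=x^{n+1}(T)+h$. The variation of $x^{n+1}(T)$ is the integral in $\widehat Z$. Hence the expansion of $J$ follows from the expansion of the enlarged state, and it suffices to prove the assertions about states.

\emph{Construction.} Put
\[
\phi_{j,t}(s)=\Phi(t,s,\bar x(s),u_j(s))-\Phi(t,s,\bar x(s),\bar u(s)).
\]
By Lemma \ref{Lwp}(ii), these functions form a compact subset of $L^1$. Divide $[0,T]$ into $M$ equal cells, and let $P_M$ replace a function by its mean on each cell. The operators $P_M$ have norm one on $L^1$ and tend to the identity on continuous functions. They therefore tend to the identity uniformly on compact subsets of $L^1$. Choose $M=M(\epsilon)$ such that
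\begin{align}\label{grid}
\|\phi_{j,t}-P_M\phi_{j,t}\|_{L^1}\le\epsilon^2\quad\text{for all $j$ and $t$.}
\end{align}
Let $c_0=0$ and $c_j=\beta_1+\dots+\beta_j$. With $\operatorname{frac}$ denoting the fractional part, set
\[
E_j=\{s\in[0,T]:\ \epsilon c_{j-1}\le\operatorname{frac}(Ms/T)<\epsilon c_j\}.
\]
Let $u^{\epsilon,\beta}=u_j$ on $E_j$, and $u^{\epsilon,\beta}=\bar u$ outside $E=\bigcup_jE_j$. The set $E_j$ fills the proportion $\epsilon\beta_j$ of every cell, and $|E|=\epsilon T$.

\emph{Proof of (i).} The controls $u^{\epsilon,\beta}$ and $u^{\epsilon,\beta'}$ differ on a set of measure at most $\delta=T\sum_j|c_j-c_j'|$. Apply \eqref{resid} to the pair $(x_0^{\epsilon,\beta'},u^{\epsilon,\beta'})$ and the function $x^{\epsilon,\beta}$. By \eqref{major},
\[
\|x^{\epsilon,\beta'}-x^{\epsilon,\beta}\|\le C\bigl(|x_0^{\epsilon,\beta'}-x_0^{\epsilon,\beta}|+2(1+\|x^{\epsilon,\beta}\|)\,\eta(\delta)\bigr),
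\]
which tends to $0$ as $\beta'\to\beta$.

\emph{Proof of (ii).} Write $u=u^{\epsilon,\beta}$, $z=\sum_j\beta_jZ_j$ and $\tilde x=\bar x+\epsilon z$, and let $L=\max_j\|Z_j\|$. By \eqref{resid}, it is enough to show that the residual of $\tilde x$ is $o(\epsilon)$. By \eqref{var} and $\bar x=\bar x_0+V_{\bar u}\bar x$, this residual is
\[
x_0^{\epsilon,\beta}+V_u\tilde x-\tilde x
=\underbrace{V_u\bar x-V_{\bar u}\bar x-\epsilon\textstyle\sum_j\beta_jb_{u_j}}_{R_1}
+\underbrace{V_u\tilde x-V_u\bar x-\epsilon Az}_{R_2}.
\]
The function $\one_{E_j}-\epsilon\beta_j$ has mean zero on each cell and modulus at most one. Hence, by \eqref{grid},
\[
|R_1(t)|=\Bigl|\sum_j\int_0^T(\one_{E_j}-\epsilon\beta_j)(\phi_{j,t}-P_M\phi_{j,t})\,\dd s\Bigr|\le N\epsilon^2 .
\]
Next,
\[
R_2(t)=\epsilon\int_0^T\!\!\int_0^1\bigl[\Phi_x(t,s,\bar x(s)+\tau\epsilon z(s),u(s))-\bar\Phi_x(t,s)\bigr]z(s)\,\dd\tau\,\dd s .
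\]
On $E$ we bound the bracket by $2k(t,s)$. Outside $E$ we have $u=\bar u$, so the bracket is bounded by
\[
d_\epsilon(t,s)=\sup_{|w|\le\epsilon L}\bigl|\Phi_x(t,s,\bar x(s)+w,\bar u(s))-\bar\Phi_x(t,s)\bigr|\le2k(t,s).
\]
Therefore
\[
\|R_2\|\le\epsilon L\Bigl(2\eta(\epsilon T)+\sup_t\int_0^Td_\epsilon(t,s)\,\dd s\Bigr).
\]
If $\epsilon_i\downarrow0$ and $t_i\to t$, then $d_{\epsilon_i}(t_i,s)\to0$ for every $s\neq t$, by Assumption \ref{A1}(iii). By Vitali's theorem, the integrals of these functions tend to $0$. Since $[0,T]$ is compact, the supremum above tends to $0$. Thus $\|R_1\|+\|R_2\|=o(\epsilon)$, and neither bound involves $\beta$.
\end{proof}

\subsection{A Consequence of Brouwer's Theorem}\label{S52}

Let $Y=\R\times C([0,T];\R^m)$. Let $Y_-\subset Y$ be the open convex cone of elements whose components are strictly negative everywhere. For $w=(a,u,y)\in\R^n\times\Uad\times F$ and $Z=Z(\cdot;a,u)$, define
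\[
\Gamma(w)=\bigl(\widehat Z(a,u),\ \bar G+\bar G_xZ\bigr)\in Y,\qquad e(w)=\bar y+(a,Z(T))-y\in\R^{2n}.
\]
These are the linearized cost and constraints. Let $D$ be the convex hull of all the pairs $(\Gamma(w),e(w))$, and consider the convex set
\[
B=\{v\in\R^{2n}:\ (\phi,v)\in D\text{ for some }\phi\in Y_-\}.
\]

\begin{lemma}\label{Lbrouwer}
The origin is not an interior point of $B$.
\end{lemma}

\begin{proof}
Suppose it is. Then $B$ contains a simplex $S$ with $0$ in its interior. For each vertex $v$ of $S$, choose $\phi\in Y_-$ with $(\phi,v)\in D$. These points of $D$ are convex combinations of the pairs $(\Gamma(w_j),e(w_j))$ for finitely many $w_j=(a_j,u_j,y_j)$, $j=1,\dots,N$. Interpolating their coefficients affinely gives a continuous map $\beta:S\to\Sigma$ and a constant $c>0$ such that, for all $v\in S$,
\[
\sum_j\beta_j(v)e(w_j)=v,\qquad \sum_j\beta_j(v)\Gamma(w_j)\le-c .
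\]
Inequalities in $Y$ are meant componentwise and at every $t$.

Let $(x_0^v,u^v,x^v)$ be the process given by Lemma \ref{Lspike} for $\epsilon$ and $\beta(v)$, and put $y(v)=\sum_j\beta_j(v)y_j\in F$. That lemma gives
\begin{align}\label{endp}
(x_0^v,x^v(T))=(1-\epsilon)\bar y+\epsilon y(v)+\epsilon\bigl(v-r_\epsilon(v)\bigr),
\end{align}
where $r_\epsilon:S\to\R^{2n}$ is continuous and tends to $0$ uniformly as $\epsilon\downarrow0$. Since $G_x$ is uniformly continuous on compact sets and $\bar G\le0$, the lemma also gives, uniformly in $v$,
\begin{align}\label{ineq}
\bigl(J(x_0^v,u^v)-J(\bar x_0,\bar u),\ G(\cdot,x^v(\cdot))\bigr)
&=(1-\epsilon)(0,\bar G)+\epsilon\sum_j\beta_j(v)\Gamma(w_j)+o(\epsilon)\\
&\le-c\epsilon+o(\epsilon).\nonumber
\end{align}
Fix $\epsilon$ so small that $r_\epsilon(S)\subset S$ and the last expression is negative. By Brouwer's theorem, $r_\epsilon(v)=v$ for some $v\in S$. For this $v$, the endpoints \eqref{endp} lie in the convex set $F$. By \eqref{ineq}, the pair $(x_0^v,u^v)$ satisfies the inequality constraints and has smaller cost than $(\bar x_0,\bar u)$. This contradicts optimality.
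\end{proof}

\subsection{Proof of Theorem \ref{T}: Nontriviality, Nonnegativity and Complementary Slackness}\label{S53}

By Lemma \ref{Lbrouwer}, there is $\nu\ne0$ with $\langle\nu,v\rangle\ge0$ for all $v\in B$. (If $B$ is empty, any $\nu\ne0$ will do.) This says that the convex set $\{(\phi,\langle\nu,v\rangle):(\phi,v)\in D\}$ misses the open cone $Y_-\times(-\infty,0)$. Hence some nonzero continuous functional on $Y\times\R$ is nonnegative on the set and nonpositive on the cone. By the Riesz theorem, it has the form $(\lambda,\dd\theta_1,\dots,\dd\theta_m,\kappa)$ with all entries nonnegative. Put $\xi=\kappa\nu$. As $\nu\ne0$, the nontriviality and nonnegativity conditions hold. Moreover, for every $(a,u,y)$,
\begin{align}\label{VI}
\lambda\widehat Z(a,u)+\sum_i\int_{[0,T]}(\bar G^i+\bar G^i_xZ)\,\dd\theta_i+\langle\xi,\bar y+(a,Z(T))-y\rangle\ge0 .
\end{align}

Take $a=0$ and $u=\bar u$, so that $Z=0$ and $\widehat Z=0$. The choice $y=\bar y$ gives $\sum_i\int\bar G^i\,\dd\theta_i\ge0$. Each term is nonpositive, so each vanishes. This is complementary slackness; the statement about supports is equivalent because $\bar G^i$ is continuous and nonpositive. For general $y\in F$, inequality \eqref{VI} now gives $\langle\xi,\bar y-y\rangle\ge0$.

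\subsection{Proof of Theorem \ref{T}: Adjoint Equation and Duality}\label{S54}

For any $\mu\in\mathcal C^*$,
\begin{align}\label{ton}
\int_0^T\!\!\int_{(t,T]}k(r,t)\,|\mu|(\dd r)\,\dd t\le\eta(T)\,|\mu|([0,T])<\infty .
\end{align}
So Fubini's theorem identifies the transpose of $A$ as
\[
(A^*\mu)(\dd t)=\Bigl[\int_{(t,T]}\bar\Phi_x(r,t)^\top\mu(\dd r)\Bigr]\dd t .
\]
Thus \eqref{adj} is the equation $(I-A^*)p=\varphi$. Since $I-A$ is invertible, so is $I-A^*$. The solution $p$ therefore exists, is unique, and vanishes exactly when $\varphi$ does.

If $f_x$ and $g_x$ are bounded, then $|\bar\Phi_x(r,t)|\le C_1(r-t)^{\alpha-1}$. Give $L^\sigma$ the equivalent norm $\|e^{\gamma t}p(t)\|_{L^\sigma}$. By Young's inequality, $A^*$ acts on this space with norm at most $C_1\int_0^Ts^{\alpha-1}e^{-\gamma s}\,\dd s$, which is less than $1$ for large $\gamma$. Then $I-A^*$ maps $L^\sigma$ onto itself, and uniqueness in $\mathcal C^*$ gives the assertion about densities.

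Now put $\pi=p-\zeta\delta_T$. Equation \eqref{adj} becomes
\[
(I-A^*)\pi=-\Bigl(\zeta\delta_T+\lambda\bar l_x^\top\dd t+\sum_i(\bar G_x^i)^\top\dd\theta_i\Bigr).
\]
Pairing with $Z$ and using \eqref{var}, we get
\[
\langle\zeta,Z(T)\rangle+\lambda\int_0^T\bar l_xZ\,\dd t+\sum_i\int_{[0,T]}\bar G^i_xZ\,\dd\theta_i=-\langle\pi,a+b_u\rangle .
\]
Insert this into \eqref{VI} with $y=\bar y$, and use complementary slackness. Note also that
\[
H(t,v)=\int_{(t,T]}\Phi(r,t,\bar x(t),v)^\top\pi(\dd r)-\lambda l(t,\bar x(t),v).
\]
Applying Fubini's theorem to $\langle\pi,b_u\rangle$, we obtain, for all $a\in\R^n$ and $u\in\Uad$,
\begin{align}\label{final}
\int_0^T\bigl[H(t,u(t))-H(t,\bar u(t))\bigr]\dd t\le\bigl\langle\xi_1+\lambda\bar h_{x_0}^\top-\pi([0,T]),\,a\bigr\rangle .
\end{align}

\subsection{Proof of Theorem \ref{T}: Transversality and Hamiltonian-like Maximum Conditions}\label{S55}

Taking $u=\bar u$ and arbitrary $a$ in \eqref{final} gives $\pi([0,T])=\xi_1+\lambda\bar h_{x_0}^\top$. This is \eqref{trans}, and it makes the right side of \eqref{final} zero.

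Given $v\in U$, let $u=v$ on the set $\{t:H(t,v)>H(t,\bar u(t))\}$ and $u=\bar u$ elsewhere. Then \eqref{final} shows that this set is null. Hence, for a.e.\ $t$, we have $H(t,v)\le H(t,\bar u(t))$ for all $v$ in a countable dense subset of $U$. By \eqref{ton}, $k(\cdot,t)$ is $|\pi|$-integrable for a.e.\ $t$. For such $t$, the function $H(t,\cdot)$ is continuous by \eqref{major} and dominated convergence. The inequality therefore extends to all $v\in U$, and Theorem \ref{T} is proved. \qed

\appendix
\section{Well-posedness and Estimates of the State Equation}

\begin{proof}[Proof of Lemma \ref{Lwp}]
(i) Let $q_0'$ be the exponent conjugate to $q_0$. The condition $q_0>1/\alpha$ means that $(1-\alpha)q_0'<1$. By H\"older's inequality,
\[
\int_Ek(t,s)\,\dd s\le\|1+s^{\alpha-1}\|_{L^{q_0'}(0,T)}\,\|K\one_E\|_{L^{q_0}} .
\]
The right side is finite, is independent of $t$, and tends to $0$ with $|E|$.

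(ii) If $t_i\to t$, the corresponding functions converge at every $s\ne t$. They are uniformly integrable by \eqref{major} and (i), so Vitali's theorem applies.

(iii) and (iv). By (ii), $V_u$ and $A$ map $\mathcal C$ into itself. Choose $\delta>0$ and then $\gamma>0$ so that $\eta(\delta)+e^{-\gamma\delta}\eta(T)\le\frac12$. Splitting the integral at $s=t-\delta$ gives
\[
\int_0^tk(t,s)e^{-\gamma(t-s)}\,\dd s\le\tfrac12\quad\text{for all }t .
\]
By \eqref{major}, $A$ and every $V_u$ are therefore Lipschitz with constant $\frac12$ in the equivalent norm $\|x\|_\gamma=\max_te^{-\gamma t}|x(t)|$. The Neumann series inverts $I-A$, and the contraction principle gives a unique solution $x^*=x_0+V_ux^*$. Finally,
\[
\|x^*-x\|_\gamma\le\|V_ux^*-V_ux\|_\gamma+\|x_0+V_ux-x\|_\gamma\le\tfrac12\|x^*-x\|_\gamma+\|x_0+V_ux-x\|_\gamma,
\]
which gives \eqref{resid} with $C=2e^{\gamma T}$.
\end{proof}

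\end{document}
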